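# Large Dimensional Kernel Ridge Regression: Exact Risk down to λ ≍ 1/n without Eigenfunction Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Li, Cheng and Lin (2026) found the order of the generalization error of kernel ridge regression (KRR) for bounded kernels. They require a source condition and several further conditions, including $n\lambda\to\infty$. We determine this error up to a factor $1+o(1)$, for every square-integrable target, under one condition on the eigenvalues. The condition is weaker than theirs and allows $n\lambda$ to stay bounded. In that range no formula in the eigenvalues and target coefficients can be exact, and we obtain the correct one by adding an explicit multiplication operator to the integral operator. The underlying bound is non-asymptotic, has no logarithmic factors, and holds simultaneously for all spectral algorithms with a smooth filter. For bounded product kernels it gives: *i)* exact learning curves; *ii)* the order of the error down to interpolation for the Gaussian kernel when $n\asymp d^\gamma$, $\gamma\notin\mathbb N$; *iii)* the minimax rate, attained by gradient flow at every smoothness.

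## 1 Introduction

Kernel methods describe wide neural networks in the lazy regime (Jacot et al., 2018), and their rates in fixed dimension are classical (Caponnetto and De Vito, 2007; Bauer et al., 2007). In the large dimensional regime $n\asymp d^\gamma$, the rates display plateaus, multiple descent and early saturation (Ghorbani et al., 2021; Zhang et al., 2025). Most proofs of these facts use spherical harmonics or hypercontractivity.

Zhou et al. (2026) avoided such assumptions. Their Theorems 3.4 and 3.5 state that, for a bounded kernel, the error of KRR is

$$\Theta_{\mathbb P}\big(\sigma^2\mathcal N_2(\lambda)/n+\mathcal R_2(\lambda)\big),\tag{1}$$

in the notation of Definition 3.1 below. They assume a source condition of order $s>0$, an additional condition when $s<1$, and

$$\frac{\mathcal N_1(\lambda)\ln n}{n}\to0,\qquad n\lambda\to\infty,\qquad \mathcal N_2(\lambda)\gtrsim1,\qquad \frac{\ln n}{n\lambda^2}=o(\mathcal N_2(\lambda)).\tag{2}$$

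This leaves the constant undetermined. It also excludes the scale $\lambda\asymp1/n$, where the diagonal of the kernel matrix competes with the penalty. We therefore ask: *what is the exact error of a kernel method, at this scale and above it, when nothing is assumed about the eigenfunctions?*

### 1.1 Contributions and Related Works

**Exact risk under one condition** We replace (2) and the source condition by a single condition, and (1) by an asymptotic equality (Theorem 3.3). When $n\lambda\gtrsim1$, the condition reads

$$\frac1n\sup_i\frac{\lambda_i}{(\lambda_i+\lambda)^2}=o(\min\{1,\mathcal N_2(\lambda)\}).$$

Cheng and Montanari (2022) and Misiakiewicz and Saeed (2024) proved sharp equivalents for ridge regression under concentration assumptions on the features. Their formulas involve only eigenvalues and target coefficients. Proposition 3.6 shows that no formula of that kind can hold in our generality.

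**A regularization that depends on the input** It is well known that the high-frequency part of a kernel can act as an additional scalar ridge (El Karoui, 2010; Liang and Rakhlin, 2020; Mei et al., 2022). Without eigenfunction assumptions this ridge becomes a function of the input, which we give in closed form. Input-dependent corrections of a related kind occur in the heuristic learning curves of Malzahn and Opper (2002).

**All smooth spectral algorithms** Our bound covers gradient flow, gradient descent and iterated ridge together with KRR. Li et al. (2024) obtained exact curves for analytic filters under power-law decay and an eigenfunction condition. Lecué et al. (2025) proved bounds up to constants. The closest large dimensional result is that of Lu et al. (2026). They find the order of the error along the whole path on the sphere. On general domains they treat KRR for noninteger $\gamma$, assuming hypercontractivity and concentration of the tail diagonal. For $\lambda\gtrsim1/n$ and bounded kernels, we need neither assumption and also obtain the constant.

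General filters are also studied by Cheng (2026) and in a preprint on Lipschitz filters cited there. We have not compared their hypotheses with ours. We claim no priority for the principle that a sequence model describes strongly regularized algorithms.

**Method** We show that sampling approximately intertwines the resolvent of the kernel matrix with the resolvent of the corrected integral operator. We combine this with two established tools. One is the leave-one-out identity (Craven and Wahba, 1979), used with exchangeability as in Mourtada and Rosasco (2022). The other is the Fourier method for functions of operators (Aleksandrov and Peller, 2016). Kim et al. (2026) apply related operator tools to spectral filters.

**Notations** Limits are taken as $d\to\infty$, and the kernel, distribution, target, $n$ and $\lambda$ may all depend on $d$. Constants in $\lesssim$ and $\asymp$ do not. For random $Y$ and deterministic $a>0$, we write $Y\sim a$ if $\mathbb E|Y/a-1|\to0$. This implies both $Y=(1+o_{\mathbb P}(1))a$ and $\mathbb EY=(1+o(1))a$.

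## 2 Preliminaries

We observe $n$ independent copies of $(x,y)$, where $x\sim\mu$ on $\mathcal X\subseteq\mathbb R^d$, $y=f^*(x)+\epsilon$, and $f^*\in L^2=L^2(\mu)$.

**Assumption 2.1.** The kernel $k$ is measurable and positive semidefinite, its RKHS $\mathcal H$ is separable, and $\sup_xk(x,x)\le\kappa^2$ for a constant $\kappa$.

**Assumption 2.2.** $\mathbb E[\epsilon\mid x]=0$ and $\mathbb E[\epsilon^2\mid x]=\sigma^2$ for a constant $\sigma>0$.

Write $k_x=k(x,\cdot)$. Let $T=\mathbb E[k_x\otimes k_x]$ on $\mathcal H$, and let $L$ be the integral operator of $k$ on $L^2$. Choose an orthonormal basis $(e_i)$ of $L^2$ with $Le_i=\lambda_ie_i$, allowing $\lambda_i=0$, and write $f^*=\sum_if_ie_i$. The source norm is $\|f^*\|_{[\mathcal H]^s}^2=\sum_i\lambda_i^{-s}f_i^2$. For $s=0$ it is the $L^2$ norm.

A *profile* is a real function $h\in C^3[0,1]$, and $\|h\|$ denotes its $C^3$ norm. With $\mathbb K=(k(x_i,x_j))_{i,j\le n}$, a profile defines the spectral algorithm

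$$\hat f_h=\frac1n\sum_{i=1}^n\big(\varphi_\lambda(\mathbb K/n)\boldsymbol y\big)_i\,k_{x_i},\qquad \varphi_\lambda(t)=\frac1{t+\lambda}\,h\Big(\frac{\lambda}{t+\lambda}\Big).$$

KRR is the case $h\equiv1$. The residual function $\psi$ is defined by $\psi(t/\lambda)=1-t\varphi_\lambda(t)$.

**Definition 2.3.** An algorithm, whose profile may depend on $d$, is *regular* if

- (a) $\|h\|\lesssim1$, $\min h\gtrsim1$ and $h(0)=1$;
- (b) $\min_{[0,M]}\psi\gtrsim1$ for each fixed $M$.

It has *qualification* $\tau<\infty$ if $\psi(z)\asymp(1+z)^{-\tau}$. It has qualification $\infty$ if $|\psi(z)|\lesssim(1+z)^{-q}$ for each fixed $q$.

Appendix A verifies these properties for the standard algorithms. With $\tilde f_h=\mathbb E[\hat f_h\mid\boldsymbol X]$, the generalization error is

$$\mathcal E_h(\lambda)=\mathbb E\big[\|\hat f_h-f^*\|_{L^2}^2\mid\boldsymbol X\big]=\|\tilde f_h-f^*\|_{L^2}^2+\operatorname{Var}_h(\lambda).$$

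## 3 Main Results

**Definition 3.1.** For $j=1,2$, put

$$\mathcal N_j(\lambda)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\lambda}\Big)^j,\qquad \mathcal R_2(\lambda)=\sum_i\Big(\frac{\lambda f_i}{\lambda_i+\lambda}\Big)^2,$$

$$\eta=\frac{\kappa^2}{n\lambda},\qquad\beta=1+\eta,\qquad\delta=\frac{\kappa^2}{n}\sup_i\frac{\lambda_i}{(\lambda_i+\lambda)^2}\le\frac\eta4 .$$

Let $q_x=(T+\lambda)^{-1}k_x$. Let $D_\lambda$ be the operator on $L^2$ that multiplies by

$$D_\lambda(x)=\frac\lambda n\,q_x(x)=\frac1n\sum_i\frac{\lambda\lambda_i}{\lambda_i+\lambda}e_i(x)^2\in\Big[0,\frac{\kappa^2}n\Big],$$

where the series identity holds $\mu$-a.e. Finally, set

$$A_h=L\,\varphi_\lambda(L+D_\lambda),\qquad \mathcal S_h(\lambda)=\|f^*-A_hf^*\|_{L^2}^2+\frac{\sigma^2}{n}\|A_h\|_{\rm HS}^2 .\tag{3}$$

We write $A_h^0$ and $\mathcal S_h^0$ for the same expressions with $D_\lambda$ replaced by $0$.

Thus $\mathcal S_h^0$ is the usual sequence model risk, and $\mathcal S_1^0=\sigma^2\mathcal N_2/n+\mathcal R_2$ is the quantity in (1).

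**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, there is a universal constant $C$ such that, for all $n\ge1$, $\lambda>0$ and $f^*\in L^2$,*

$$\mathbb E\sup_{\|h\|\le1}\|\tilde f_h-A_hf^*\|_{L^2}^2\le C\beta^5\delta\,\mathcal R_2(\lambda),\tag{4}$$

$$\mathbb E\sup_{\|h\|\le1}\Big|\operatorname{Var}_h(\lambda)-\frac{\sigma^2}n\|A_h\|_{\rm HS}^2\Big|\le C\beta^4\sqrt\delta\;\frac{\sigma^2}{n}\Big(\mathcal N_2(\lambda)+\sqrt{\mathcal N_2(\lambda)}\Big).\tag{5}$$

For KRR these errors are small relative to the risk, whatever the target.

**Theorem 3.3 (KRR).** *Let Assumptions 2.1 and 2.2 hold, let $f^*\in L^2$ be arbitrary, and suppose that*

$$\beta^{12}\delta=o(\min\{1,\mathcal N_2(\lambda)\}).\tag{6}$$

*Then*

$$\mathcal E_1(\lambda)\sim\big\|(\lambda+D_\lambda)(L+\lambda+D_\lambda)^{-1}f^*\big\|_{L^2}^2+\frac{\sigma^2}{n}\big\|L(L+\lambda+D_\lambda)^{-1}\big\|_{\rm HS}^2.\tag{7}$$

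*If $n\lambda\gtrsim1$, the right-hand side is of order $\sigma^2\mathcal N_2/n+\mathcal R_2$, so (1) holds. If $n\lambda\to\infty$, then $\mathcal E_1(\lambda)\sim\sigma^2\mathcal N_2/n+\mathcal R_2$.*

**Elaboration of (6) and (7)** Formula (7) describes population ridge regression with penalty $\lambda+D_\lambda(x)$ at the point $x$. No fixed point equation has to be solved.

Since $\delta\le\eta/4$, the two middle conditions of (2) already imply (6). Theorem 3.3 therefore contains both main theorems of Zhou et al. (2026). It removes their other hypotheses and shows that their constant is $1$.

Condition (6) also holds when $n\lambda\asymp1$, provided that $\mathcal N_2\gtrsim1$ and no eigenvalue is of order $1/n$. This is the usual situation for a staircase spectrum.

Other algorithms can have much smaller bias than KRR, so (4) has to be compared with the variance.

**Theorem 3.4 (spectral algorithms).** *Let Assumptions 2.1 and 2.2 and condition (6) hold, and let the algorithm be regular. Suppose that, for some $s\ge0$,*

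$$\|f^*\|_{[\mathcal H]^s}\lesssim1\qquad\text{and}\qquad\lambda_i^{s-1}\lesssim\mathcal N_2(\lambda)\ \text{ uniformly over }\lambda_i\ge\lambda.\tag{8}$$

*(i) If $n\lambda\to\infty$, then $\mathcal E_h(\lambda)\sim\mathcal S_h(\lambda)\sim\mathcal S_h^0(\lambda)$.*

*(ii) If $n\lambda\asymp1$, then $\mathcal E_h(\lambda)\sim\mathcal S_h(\lambda)\asymp\sigma^2\mathcal N_2/n+\mathcal R_2$. This part does not need Definition 2.3(b).*

**Remark 3.5.** The second half of (8) is automatic for $s\ge1$. Indeed, $\lambda_i\le\kappa^2$, and $\mathcal N_2(\lambda)\ge1/4$ as soon as some $\lambda_i\ge\lambda$. For product kernels it holds even at $s=0$.

The next result shows that the correction $D_\lambda$, condition (6) and condition (8) cannot simply be omitted.

**Proposition 3.6.** *Each of the following occurs with $\kappa^2\le2$ and $\mathcal N_2(\lambda)\to\infty$.*

*(i) Two problems have the same nonzero eigenvalues, $f^*=0$ and $\lambda=1/n$, and both satisfy (6). Yet $\mathcal E_1\sim\mathcal S_1^0/4$ in one and $\mathcal E_1\sim\mathcal S_1^0/9$ in the other.*

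*(ii) In a problem with $\lambda=1/n$ and $\delta=1/4$, formula (7) fails.*

*(iii) For each $s\in[0,1)$, there is a problem with $\|f^*\|_{[\mathcal H]^s}=1$ and $n\lambda\to\infty$ in which gradient flow has $\mathcal E_h/(\mathcal S_h+\mathcal S_h^0)\to\infty$ in probability.*

## 4 Applications to Large Dimensional Product Kernels

Throughout this section $n\asymp d^\gamma$ with $\gamma>0$, and Assumptions 2.1, 2.2 and 4.1 are in force. The last one is the product kernel assumption of Zhou et al. (2026), with the sign of the exponent as used in their proofs.

**Assumption 4.1.** We have $\mu=\mu_1\otimes\dots\otimes\mu_d$ and $k(x,x')=\prod_{a=1}^dk_a(x_a,x_a')$. For $j\ge0$, the $j$-th eigenvalue of $k_a$ lies in $[c_ar_a^j,C_ar_a^j]$. Here $r_a\asymp1/d$ uniformly in $a$, and $\prod_ac_a\asymp\prod_aC_a\asymp1$.

The positive eigenvalues of $k$ are indexed by multi-indices $\alpha$, and we call $|\alpha|$ the *level*. For fixed $j$, level $j$ consists of $\binom{d+j-1}{j}\asymp d^j$ eigenvalues of order $d^{-j}$. All eigenvalues of higher levels are $O(d^{-j-1})$.

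Let $f^*_{>p}$ be the part of $f^*$ orthogonal to levels $0,\dots,p$. We say that $f^*$ has *exact smoothness* $s$ if $\|f^*\|_{[\mathcal H]^s}\lesssim1$ and each level $j\le\lfloor\gamma\rfloor+1$ contributes $\gtrsim1$ to this norm.

**Theorem 4.2 (learning curves).** *Let the algorithm be regular and $\|f^*\|_{L^2}\lesssim1$.*

*(i) If $n\lambda\to\infty$ and $\lambda\lesssim1$, then $\mathcal E_h(\lambda)\sim\mathcal S^0_h(\lambda)$. Suppose further that the qualification is $\tau$, that $f^*$ has exact smoothness $s\ge0$, and that $\lambda\asymp d^{-l}$ with $0\le l<\gamma$. Then, with $p=\lfloor l\rfloor$,*

$$\mathcal S^0_h(\lambda)\asymp d^{p-\gamma}+d^{2l-p-1-\gamma}+d^{-(p+1)s}+d^{-2\tau(l-p)-p\min\{s,2\tau\}}.\tag{9}$$

*For $\tau=\infty$, the last term means $d^{-ps}\mathbf 1_{l=p}$.*

*(ii) If $\gamma\notin\mathbb N$, $p=\lfloor\gamma\rfloor$ and $\lambda\asymp1/n$, then*

$$\mathcal E_h(\lambda)\sim\mathcal S_h(\lambda)\asymp d^{p-\gamma}+d^{\gamma-p-1}+\|f^*_{>p}\|_{L^2}^2.\tag{10}$$

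*(iii) Let $\gamma\notin\mathbb N$, and suppose that $\mathbb P(\mathbb K\succeq cI)\to1$ for a constant $c>0$. Then $\mathcal E_h(\lambda)$ has the order in (10), in probability, for every $0\le\lambda\le1/n$. Here $\lambda=0$ denotes minimum-norm interpolation.*

Appendix A.2 checks the hypothesis of (iii) for the Gaussian kernel on Gaussian data.

**Theorem 4.3 (minimax rate).** *Fix $s,R>0$, let the noise be $N(0,\sigma^2)$, and put $p=\lfloor\gamma/(s+1)\rfloor$. Then*

$$\inf_{\hat f}\ \sup_{\|f^*\|_{[\mathcal H]^s}\le R}\mathbb E\|\hat f-f^*\|_{L^2}^2\asymp d^{p-\gamma}+d^{-(p+1)s}.$$

*A regular algorithm of qualification $\tau\ge s$ attains this rate for every $\gamma>0$. If $\tau<s$ and $\gamma=p(s+1)+s$, it misses the rate by a power of $d$ for every deterministic $\lambda\in(0,1]$.*

**Minimax optimality and saturation effect** KRR is thus optimal for all $0<s\le1$ and all $\gamma>0$. Compared with Zhou et al. (2026), this removes the factor $\ln^2n$, the restriction $\gamma>3s/(2s+2)$ for $s\le1/2$, and the loss $d^{-\epsilon}$ in the lower bound over the source ball. Gradient flow and gradient descent never saturate. Lu et al. (2025) proved the corresponding saturation results on the sphere.

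**Periodic plateau and multiple descent** The minimax exponent is constant for $\gamma\in[p(s+1)+s,(p+1)(s+1)]$. Under weak regularization, (10) shows that the variance decays like $d^{-\operatorname{dist}(\gamma,\mathbb Z)}$. Both effects occur for every bounded product kernel, regardless of its eigenfunctions.

## 5 Conclusion

A bounded kernel and one eigenvalue condition suffice to determine the error of KRR exactly. When $n\lambda\to\infty$, the answer depends only on the eigenvalues and the target coefficients. When $n\lambda\asymp1$, these still fix the order, while the constant requires the operator $L+D_\lambda$. The same operator governs all smooth spectral algorithms.

We do not obtain exact asymptotics when eigenvalues and $\lambda$ are both of order $1/n$, as happens at integer $\gamma$. Results with eigenfunction assumptions do reach that case on the sphere. Discontinuous filters and unbounded kernels, such as the Mehler and Laguerre kernels, are also outside our assumptions. The powers of $\beta$ have not been optimized.

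## Appendix A Examples

### A.1 Regular algorithms

Put $\Psi(u)=\psi(1/u-1)$. Then

$$h(u)=\frac{1-\Psi(u)}{1-u}=\int_0^1\Psi'(u+\theta(1-u))\,d\theta .$$

So $\|h\|$ is controlled by the $C^4$ norm of $\Psi$. If $0\le\psi(z)\le1/(1+z)$, then also $h\ge1$ and $h(0)=1$. This shows that the following algorithms are regular.

- *Iterated ridge* has $\Psi(u)=u^\tau$ for an integer $\tau\ge1$, and qualification $\tau$.
- *Gradient flow* has $\psi(z)=e^{-z}$ and qualification $\infty$.
- *Gradient descent* with $m$ steps of size $a\le1/(2\kappa^2)$ has $\lambda=1/(am)$ and $\psi(z)=(1-z/m)^m$. The estimator uses only $z\le m/2$. Fix a smooth $\vartheta:[0,\infty)\to[1,2]$ that equals $-\ln(1-y)/y$ on $[0,1/2]$ and is constant on $[1,\infty)$. Extend $\psi$ as $\exp(-z\vartheta(z/m))$. Then $e^{-2z}\le\psi\le e^{-z}$, and each derivative of $\psi$ is $O(e^{-z})$ uniformly in $m$. The qualification is $\infty$.

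### A.2 The Gaussian kernel

Let $k(x,x')=\exp(-\sum_a(x_a-x_a')^2/(2\ell_a^2d))$, with independent coordinates $x_a\sim N(0,\sigma_a^2)$ and $\ell_a,\sigma_a\asymp1$. Assumption 2.1 holds with $\kappa=1$, and Assumption 4.1 is verified in Appendix A.1 of Zhou et al. (2026).

With $z=(x_a/(\ell_a\sqrt d))_a$, we have $k(x,x')=e^{-|z|^2/2}e^{-|z'|^2/2}e^{z\cdot z'}$. By Bernstein's inequality and a union bound, with probability tending to one, $|z_i|\asymp1$ and $|z_i\cdot z_j|\le d^{-1/3}$ for all $i\ne j$.

Fix an integer $m>3\gamma$. The Schur product theorem gives $(e^{z_i\cdot z_j})\succeq((z_i\cdot z_j)^m/m!)$. The last matrix has diagonal $\gtrsim1$ and absolute off-diagonal row sums at most $nd^{-m/3}\to0$. Hence $\mathbb K\succeq cI$ on this event for large $d$.

## Appendix B Proofs

### B.1 Proof of Theorem 3.2

In B.1–B.3 we replace $k$ by $k/\lambda$ and $\lambda$ by $1$ in all operators. This leaves $\hat f_h$, $q_x$ and $A_h$ unchanged. Put $U=(T+1)^{-1}$ and $D(x)=q_x(x)/n$. Then

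$$q_x=Uk_x,\qquad\|k_x\|_{\mathcal H}^2\le n\eta,\qquad\|q_x\|_{L^2}^2=\langle k_x,TU^2k_x\rangle_{\mathcal H}\le n\delta,\qquad0\le D\le\eta.$$

All spaces are complexified. The letter $C$ denotes universal constants, and $\|Y\|_{\mathbb P}=(\mathbb E\|Y\|^2)^{1/2}$. Unmarked norms of functions are $L^2$ norms.

**Population operators.** Let $V=(L+D+1)^{-1}$, $V_0=(L+1)^{-1}$ and $Q=LV_0$, so that $A_h=LVh(V)$. The identities

$$V=(I-VD)V_0,\qquad V_0=(I+V_0D)V,\qquad LV=Q(I-DV)=I-(1+D)V\tag{11}$$

give

$$\beta^{-1}\|V_0f\|\le\|Vf\|\le\beta\|V_0f\|,\qquad\|LV\|\le\beta .\tag{12}$$

Also $\|V_0f^*\|^2=\mathcal R_2$ and $\|V_0L\|_{\rm HS}^2=\mathcal N_2$.

**Sample operators.** Draw one more input $x_{n+1}$, and let $m\in\{n,n+1\}$. For both values of $m$, equip $\mathbb C^m$ with $\langle a,b\rangle=n^{-1}\sum_ia_i\bar b_i$. Let $Jf=(f(x_i))_{i\le m}$. On $\mathcal H$, its adjoint is $J^*a=n^{-1}\sum_ia_ik_{x_i}$.

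Put $T_m=J^*J$ and $V_m=(JJ^*+1)^{-1}$. The operators $V_m$, $V_mJJ^*$ and $V_mJ:\mathcal H\to\mathbb C^m$ are contractions.

For $g\in L^2$, let

$$\xi(g)=\frac1n\sum_{i\le m}g(x_i)k_{x_i}-\mathbb E[g(x)k_x].$$

For $g\in\mathcal H$ this equals $(T_m-T)g$. Since $(JJ^*+1)Jg=J(L+1)g+J\xi(g)$, we have

$$V_mJ(L+1)g=Jg-V_mJ\xi(g).\tag{13}$$

On $\mathcal H$, where $L$ acts as $T$, identity (13) holds for all $g$ simultaneously. For deterministic $g$, Lemma C.1 gives

$$\mathbb E\|\xi(g)\|_{\mathcal H}^2\le3\eta\|g\|^2,\qquad\mathbb E\|U\xi(g)\|_{L^2}^2\le3\delta\|g\|^2.\tag{14}$$

Both bounds remain true if one summand is deleted from $\xi(g)$.

#### B.1.1 Approximation at the sample points

**Lemma B.1.** *For $f\in L^2$, $\ \|V_mJf-JVf\|_{\mathbb P}\le C\sqrt{\beta\delta}\,\|Vf\|$.*

*Proof.* Put $g=Vf$, $\xi=\xi(g)$ and $\chi=TU^2\xi$. Then $f=(L+1)g+Dg$ and $\xi=U\xi+(T+1)\chi$. Applying (13) first to $g$ and then to $\chi$ gives

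$$V_mJf-Jg=-V_m(JU\xi-JDg)-J\chi+V_mJ(T_m-T)\chi.\tag{15}$$

Let $\xi^i=\xi-g(x_i)k_{x_i}/n$ and $\chi^i=TU^2\xi^i$. Both are independent of $x_i$. We have $\chi=\chi^i+b_i/n$, where $b_i=g(x_i)TU^2k_{x_i}$. Since $TU$ contracts the $L^2$ norm,

$$\mathbb E\|\chi\|^2,\ \mathbb E\|\chi^i\|^2\le3\delta\|g\|^2,\qquad\mathbb E\|b_i\|^2\le n\delta\|g\|^2 .$$

*First term.* The $i$-th summand of $\xi$ contributes exactly $D(x_i)g(x_i)$ to $(U\xi)(x_i)$. This cancellation is the reason for the definition of $D$. The $i$-th entry of $JU\xi-JDg$ is therefore $(U\xi^i)(x_i)$. By independence and (14), its second moment is at most $3\delta\|g\|^2$.

*Second term.* We have $\chi(x_i)=\chi^i(x_i)+\varrho_i$, where $\varrho_i=g(x_i)\|q_{x_i}\|^2/n$. Hence $|\varrho_i|\le\delta|g(x_i)|$ and $\|J\chi\|_{\mathbb P}\le C(\sqrt\delta+\delta)\|g\|$.

*Third term.* Let $Y_i=k_{x_i}\otimes k_{x_i}-T$. From $\sum_i\chi^i=(m-1)\chi-\mathbb Eb_1$ we get

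$$(T_m-T)\chi=J^*\varrho+\frac1n\sum_iY_i\chi^i+\frac1nT\big((m-1-n)\chi-\mathbb Eb_1\big).$$

After applying $V_mJ$, the first piece contributes at most $\|\varrho\|_{\mathbb P}\le\sqrt2\,\delta\|g\|$. Since $\|Tv\|_{\mathcal H}\le\sqrt{n\eta}\,\|v\|_{L^2}$, the last piece contributes at most $C\sqrt{\eta\delta}\,\|g\|$.

For the middle piece, note that $\mathbb EY_i=0$. Moreover, $\mathbb E\|Y_iv\|_{\mathcal H}^2\le n\eta\,\mathbb E\|v\|_{L^2}^2$ whenever $v$ is independent of $x_i$. Thus $\mathbb E\|Y_i\chi^i\|_{\mathcal H}^2\le3n\eta\delta\|g\|^2$.

For $i\neq j$, write $\chi^i=\chi^{ij}+b_j/n$ and $\chi^j=\chi^{ij}+b_i/n$, with $\chi^{ij}$ independent of $(x_i,x_j)$. In the expansion of $\mathbb E\langle Y_i\chi^i,Y_j\chi^j\rangle_{\mathcal H}$, every term containing $\chi^{ij}$ vanishes on integrating over $x_i$ or $x_j$. Hence

$$|\mathbb E\langle Y_i\chi^i,Y_j\chi^j\rangle_{\mathcal H}|=n^{-2}|\mathbb E\langle Y_ib_j,Y_jb_i\rangle_{\mathcal H}|\le\eta\delta\|g\|^2 .$$

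Summing over $i$ and $j$, the middle piece contributes at most $C\sqrt{\eta\delta}\,\|g\|$.

Finally $\delta\le\sqrt{\eta\delta}$, so (15) proves the lemma. ∎

For real $\omega$, put $E_\omega(u)=e^{\mathrm i\omega u}$ and $F_\omega(u)=ue^{\mathrm i\omega u}$. For a function $G$, put $\Delta_G=G(V_m)J-JG(V)$.

**Lemma B.2.** *For $f\in L^2$, $\ \|\Delta_{E_\omega}f\|_{\mathbb P}+\|\Delta_{F_\omega}f\|_{\mathbb P}\le C(1+|\omega|)\sqrt{\beta\delta}\,\|Vf\|$.*

*Proof.* Regard $J$ as a bounded operator from $L^2$ to $L^2(\mathbb P;\mathbb C^m)$. On the latter space $V_m$ is bounded and self-adjoint. By Lemma C.2,

$$\Delta_{E_\omega}=\mathrm i\omega\int_0^1E_{(1-\theta)\omega}(V_m)\,(V_mJ-JV)\,E_{\theta\omega}(V)\,d\theta .$$

Apply Lemma B.1 to $E_{\theta\omega}(V)f$, and use $\|VE_{\theta\omega}(V)f\|=\|Vf\|$. This bounds $\Delta_{E_\omega}f$. The other bound follows from $\Delta_{F_\omega}=E_\omega(V_m)(V_mJ-JV)+\Delta_{E_\omega}V$. ∎

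#### B.1.2 Variance term

We prove (5). Take $m=n$ and $\|h\|\le1$, and expand $h=\sum_\nu c_\nu E_{\pi\nu}$ as in Lemma C.3. The $j$-th coefficient of $\hat f_h-\tilde f_h$ is $\langle\boldsymbol\epsilon,V_nh(V_n)JLe_j\rangle$. Therefore

$$\operatorname{Var}_h=\frac{\sigma^2}na_h^2,\qquad a_h^2=\sum_j\|V_nh(V_n)JLe_j\|^2 .$$

Define the $\ell^2$-valued functions

$$u_\nu(x)=\big((F_{\pi\nu}(V)Le_j)(x)\big)_j,\qquad u^h=\sum_\nu c_\nu u_\nu .$$

Then $\mathbb E\|u^h(x)\|^2=\|A_h\|_{\rm HS}^2$ and $\mathbb E\|u_\nu(x)\|^2=\|VL\|_{\rm HS}^2\le\beta^2\mathcal N_2$. Put $b_h^2=n^{-1}\sum_i\|u^h(x_i)\|^2$.

**Step 1: replacing $a_h$ by $b_h$.** By the triangle inequality, $|a_h-b_h|$ is at most the norm of $\sum_\nu c_\nu(\Delta_{F_{\pi\nu}}Le_j)_j$. Apply Lemma B.2 to each $Le_j$, sum the squares over $j$, and use Lemma C.3. This gives the first of the bounds

$$\mathbb E\sup_h|a_h-b_h|^2\le C\beta^3\delta\,\mathcal N_2,\qquad\mathbb E\sup_hb_h^2\le C\beta^2\mathcal N_2 ,$$

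and Lemma C.3 alone gives the second. By Cauchy–Schwarz and $\delta\le\beta$,

$$\mathbb E\sup_h|a_h^2-b_h^2|\le C\beta^4\sqrt\delta\,\mathcal N_2.\tag{16}$$

**Step 2: a pointwise bound.** Let $\|\cdot\|_{2\to\infty}$ be the operator norm from $L^2$ to $L^\infty$, and let $W=(1+D)^{-1}$. Since $(Qg)(x)=\langle g,q_x\rangle_{L^2}$, we have $\|Q\|_{2\to\infty}\le\sqrt{n\delta}$. By (11),

$$V-W=-WQ(I-DV),\qquad VL=WQ-(V-W)DQ .$$

Hence $\|V-W\|_{2\to\infty}\le\beta\sqrt{n\delta}$ and $\|VL\|_{2\to\infty}\le\beta^2\sqrt{n\delta}$.

Each $E_\omega(W)$ multiplies by a function of modulus one. Lemma C.2, with $W$ on the left, therefore gives $\|E_\omega(V)-E_\omega(W)\|_{2\to\infty}\le|\omega|\beta\sqrt{n\delta}$. Together with $\|VL\|\le\beta$, this yields

$$\|F_\omega(V)L\|_{2\to\infty}\le(1+|\omega|)\beta^2\sqrt{n\delta}.$$

Testing on a countable dense set of unit vectors, we obtain $\|u_\nu(x)\|\le(1+\pi|\nu|)\beta^2\sqrt{n\delta}$ for a.e. $x$.

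**Step 3: concentration.** By Step 2, the empirical mean of $\langle u_\nu,u_{\nu'}\rangle$ has standard deviation at most $C(1+|\nu|)\beta^3\sqrt{\delta\mathcal N_2}$. Since $|c_\nu|\le C(1+|\nu|)^{-3}$ uniformly in $h$, summing over $\nu$ and $\nu'$ gives

$$\mathbb E\sup_h\big|b_h^2-\|A_h\|_{\rm HS}^2\big|\le C\beta^3\sqrt{\delta\mathcal N_2}.$$

With (16), this proves (5).

#### B.1.3 Bias term

**Lemma B.3.** *For $f\in L^2$, the function $\tilde f=J^*F_\omega(V_n)Jf$ satisfies*

$$\mathbb E\|\tilde f-LF_\omega(V)f\|_{L^2}^2\le C(1+|\omega|)^4\beta^3\delta\,\|Vf\|^2 .$$

*Proof.* We use $x=x_{n+1}$ as the test point. Put

$$v=V_nJk_x\in\mathbb R^n,\qquad t=\frac1n\langle k_x,(T_n+1)^{-1}k_x\rangle_{\mathcal H}\in[0,\eta].$$

The resolvent identity gives $t-D(x)=-n^{-1}\langle k_x,(T_n+1)^{-1}\xi(q_x)\rangle_{\mathcal H}$. By (13), $v=Jq_x-V_nJ\xi(q_x)$, so (14) gives $\mathbb E[\|v\|^2\mid x]\le6\beta n\delta$. We also have the deterministic bound $\|v\|^2\le n\eta$. Consequently,

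$$\mathbb E[(t-D(x))^2\mid x]\le3\eta^2\delta,\qquad\mathbb E[(\|v\|^2/n)^2\mid x]\le6\beta^2\delta.\tag{17}$$

Let $\Pi:\mathbb C^{n+1}\to\mathbb C^n$ delete the last coordinate. The Schur complement of $V_n^{-1}$ in $V_{n+1}^{-1}$ is $1+t$. Block inversion then gives, for all $y\in\mathbb C^{n+1}$,

$$\langle\Pi y,v\rangle=y_{n+1}-(1+t)(V_{n+1}y)_{n+1},\qquad(V_n\Pi-\Pi V_{n+1})y=(V_{n+1}y)_{n+1}\,\frac vn.\tag{18}$$

Let $z=E_\omega(V_n)Jf$ and $z^+=E_\omega(V_{n+1})Jf$, so that $\tilde f(x)=\langle z,v\rangle$. Apply the first identity of (18) to $z^+$, and use the last identity of (11). With $\Delta$ taken for $m=n+1$, we find

$$\begin{aligned}\tilde f(x)-(LF_\omega(V)f)(x)={}&(\Delta_{E_\omega}f)_{n+1}-(1+t)(\Delta_{F_\omega}f)_{n+1}\\&-(t-D(x))(F_\omega(V)f)(x)+\langle z-\Pi z^+,v\rangle.\end{aligned}\tag{19}$$

By exchangeability, $\|(\Delta_Gf)_{n+1}\|_{\mathbb P}\le\|\Delta_Gf\|_{\mathbb P}$. Lemma B.2 thus bounds the first two terms, in $\|\cdot\|_{\mathbb P}$, by $C(1+|\omega|)\beta^{3/2}\sqrt\delta\,\|Vf\|$. By (17), the third term is at most $\eta\sqrt{3\delta}\,\|Vf\|$.

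For the fourth term, Lemma C.2 and the second identity of (18) give

$$|\langle z-\Pi z^+,v\rangle|\le|\omega|\,\frac{\|v\|^2}n\int_0^1\big|(F_{\theta\omega}(V_{n+1})Jf)_{n+1}\big|\,d\theta .$$

The entry in the integrand equals $(F_{\theta\omega}(V)f)(x)+(\Delta_{F_{\theta\omega}}f)_{n+1}$. For the first summand, condition on $x$ and use (17). For the second, use $\|v\|^2/n\le\eta$ and Lemma B.2. The fourth term is then at most $C(1+|\omega|)^2\beta^{3/2}\sqrt\delta\,\|Vf\|$.

Since $x$ is independent of $\tilde f$, the second moment of (19) is the quantity to be bounded. ∎

#### B.1.4 Final proof of Theorem 3.2

The function $\tilde f_h-A_hf^*=J^*V_nh(V_n)Jf^*-LVh(V)f^*$ depends linearly on $h$, and continuously in the uniform norm. Lemmas B.3 and C.3 therefore bound the left side of (4) by $C\beta^3\delta\|Vf^*\|^2$. By (12), this is at most $C\beta^5\delta\mathcal R_2$. Inequality (5) was proved in B.1.2. ∎

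### B.2 Proof of Theorem 3.3

For $\|h\|\lesssim1$, Theorem 3.2 and Cauchy–Schwarz give

$$\mathbb E|\mathcal E_h-\mathcal S_h|\lesssim\sqrt{\beta^5\delta\mathcal R_2\,\mathcal S_h}+\beta^5\delta\mathcal R_2+\beta^4\sqrt\delta\,\frac{\sigma^2}n\big(\mathcal N_2+\sqrt{\mathcal N_2}\big).\tag{20}$$

For $h\equiv1$, (11) gives $I-A_1=(1+D)V$, so $\mathcal S_1$ is the right side of (7). By (12),

$$\beta^{-2}\mathcal S_1^0\le\mathcal S_1\le\beta^4\mathcal S_1^0 .$$

Dividing (20) by $\mathcal S_1$ leaves at most a constant times

$$\sqrt{\beta^7\delta}+\beta^7\delta+\beta^6\sqrt\delta\,(1+\mathcal N_2^{-1/2}),$$

which tends to zero by (6). This proves (7) and the claim for $n\lambda\gtrsim1$. The claim for $n\lambda\to\infty$ follows from the next lemma. ∎

**Lemma B.4.** *We have $\|(A_h-A_h^0)f^*\|\le C\|h\|\beta\eta\sqrt{\mathcal R_2}$ and $\|A_h-A_h^0\|_{\rm HS}\le C\|h\|\eta\sqrt{\mathcal N_2}$.*

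*Proof.* From $V-V_0=-VDV_0$ and Lemma C.2, we get $F_\omega(V)-F_\omega(V_0)=-VZV_0$, where

$$Z=DE_\omega(V_0)+\mathrm i\omega\int_0^1E_{(1-\theta)\omega}(V)\,VD\,E_{\theta\omega}(V_0)\,d\theta,\qquad\|Z\|\le(1+|\omega|)\eta .$$

Thus $\|LVZV_0f^*\|\le\beta\|Z\|\sqrt{\mathcal R_2}$ and $\|VZV_0L\|_{\rm HS}\le\|Z\|\sqrt{\mathcal N_2}$. Sum over the Fourier expansion of $h$, and take adjoints for the second bound. ∎

### B.3 Proof of Theorem 3.4

In both cases $\beta\lesssim1$. By (12) and $h\asymp1$, we have $\|A_h\|_{\rm HS}^2\asymp\|A_h^0\|_{\rm HS}^2\asymp\mathcal N_2$. In view of (20) and (6), the equivalence $\mathcal E_h\sim\mathcal S_h$ follows once $\delta\mathcal R_2=o(\mathcal S_h)$.

Below, $\lambda$ and $\lambda_i$ are in the original units. For $M\ge1$, condition (8) gives

$$\sum_{\lambda_i\ge M\lambda}\frac{\lambda^2f_i^2}{\lambda_i^2}\lesssim\frac\lambda M\sup_{\lambda_i\ge\lambda}\lambda_i^{s-1}\lesssim\frac{\lambda\,\mathcal N_2}{M},\tag{21}$$

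with constants independent of $M$.

**(i)** By Definition 2.3(b), the eigenvalues below $M\lambda$ contribute at most $C_M\mathcal S_h^0$ to $\mathcal R_2$. With (21), this gives $\eta\mathcal R_2\lesssim(C_M\eta+1/M)\mathcal S_h^0$. Let $d\to\infty$ and then $M\to\infty$ to obtain $\eta\mathcal R_2=o(\mathcal S_h^0)$. Lemma B.4 now gives $\mathcal S_h/\mathcal S_h^0\to1$. Since $\delta\le\eta/4$, we also have $\delta\mathcal R_2=o(\mathcal S_h)$.

**(ii)** Put $\varepsilon=\sup_i\min\{\lambda_i/\lambda,\lambda/\lambda_i\}$. Then $\varepsilon\le4\delta/\eta\to0$. Let $P$ project onto the eigenfunctions with $\lambda_i\le\lambda$. The rescaled operator $PL$ has norm at most $\varepsilon$, so

$$\|Pf^*\|\le\|f^*-A_hf^*\|+\|PLVh(V)f^*\|\le\sqrt{\mathcal S_h}+O(\varepsilon)\sqrt{\mathcal R_2}.$$

All other eigenvalues are at least $\lambda/\varepsilon$. Hence (21) gives $\mathcal R_2\le\|Pf^*\|^2+O(\varepsilon\mathcal N_2/n)$. Combining the two bounds yields $\mathcal R_2\lesssim\mathcal S_h$. This proves both $\delta\mathcal R_2=o(\mathcal S_h)$ and $\mathcal S_1^0\lesssim\mathcal S_h$.

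For the reverse bound, (11) gives $I-A_h=I-h(V)+(1+D)Vh(V)$. Since $h(0)=1$, we have $|1-h(u)|\lesssim u$. Thus $\|f^*-A_hf^*\|\lesssim\|Vf^*\|\lesssim\sqrt{\mathcal R_2}$. ∎

### B.4 Proof of Proposition 3.6

**(i)** Let $m=\lceil n^{3/2}\rceil$ and $c\in\{1,2\}$. Take $m$ points of mass $1/(cm)$ each. Let $k(x,x')=c\mathbf 1_{x=x'}$ on these points and $k=0$ elsewhere.

For both values of $c$, the only nonzero eigenvalue is $1/m$, with multiplicity $m$. At $\lambda=1/n$ we have $\delta\asymp n^{-1/2}$ and $\mathcal N_2\asymp n^{1/2}$, so (6) holds. On the $m$ points, $D_\lambda=(c+o(1))/n$. Formula (7) gives $\mathcal E_1\sim(1+c)^{-2}\mathcal S_1^0$.

**(ii)** In the same model take $m=n$, $c=\kappa=1$ and $f^*=0$. Then $\delta=1/4$, $D_\lambda=1/(2n)$ and $\mathcal S_1=0.16\,\sigma^2$. If point $j$ is sampled $n_j$ times, then $\mathcal E_1=\sigma^2n^{-1}\sum_jn_j/(n_j+1)^2$. With $N$ Poisson of mean one,

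$$\frac{\mathbb E\mathcal E_1}{\sigma^2}\to\mathbb E\frac N{(N+1)^2}=1-\frac1e-\frac1e\sum_{j\ge1}\frac1{j\cdot j!}=0.147\ldots$$

**(iii)** Fix an integer $b\ge4/(1-s)$. Let $m\to\infty$, $\lambda=m^{-b}$ and $n=m/\lambda$. Take $m$ points of mass $\lambda$ each, with $k(x,x')=1+\mathbf 1_{x=x'}$ on these points and $k=0$ elsewhere. The nonzero eigenvalues are $(m+1)\lambda$, once, and $\lambda$, with multiplicity $m-1$.

Let $f^*$ be constant on the $m$ points and zero elsewhere, with $\|f^*\|^2=((m+1)\lambda)^s$. Then $\|f^*\|_{[\mathcal H]^s}=1$, $\eta=2/m$ and $\mathcal R_2\le m^{-2}\|f^*\|^2$. Also $\mathcal N_2/n\le\lambda\le m^{-4}\|f^*\|^2$. By Lemma B.4,

$$\mathcal S_h+\mathcal S_h^0\lesssim m^{-4}\|f^*\|^2 .$$

We now bound the true bias from below. Put $w_j=n_j/m$. By Chernoff's bound, all $w_j$ lie in $[1/2,2]$ with probability tending to one. The variables $\sqrt m(w_j-1)$ are exchangeable and have bounded moments of every order. Any two of them converge jointly to independent standard normals. Chebyshev's inequality therefore gives $\sum_j(w_j-\bar w)^2\to1$ in probability, where $\bar w$ is the average.

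On the $m$ points, $f^*-\tilde f_h=e^{-B}f^*$ with $B=\mathbf 1w^\top+\operatorname{diag}(w)$. This matrix is self-adjoint and nonnegative for the norm $\|a\|_w^2=\sum_jw_ja_j^2$. On the event above, its top eigenvalue $z_0$ is at most $2m+2$, and by interlacing all the others lie in $[0,2]$.

Let $P$ project off the top eigenvector. Since $(B-z_0)\mathbf 1$ differs from $w$ by a constant vector,

$$\|e^{-B}\mathbf 1\|_w\ge e^{-2}\|P\mathbf 1\|_w\ge\frac{e^{-2}}{z_0}\|(B-z_0)\mathbf 1\|_w\gtrsim\frac1m\Big(\sum_j(w_j-\bar w)^2\Big)^{1/2}.$$

Hence $\mathcal E_h\gtrsim m^{-3}\|f^*\|^2$ with probability tending to one. ∎

### B.5 Proof of Theorem 4.2

We first verify the hypotheses of Theorem 3.4 for $1/n\lesssim\lambda\lesssim1$. Level $0$ gives $\mathcal N_2\gtrsim1$. For large $d$, an eigenvalue $\lambda_i\ge\lambda$ has level $j\le\gamma+1$. Hence

$$\mathcal N_2(\lambda)\ge\mathcal N_2(\lambda_i)\gtrsim d^j\asymp\lambda_i^{-1},$$

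and (8) holds with $s=0$. Condition (6) is immediate when $n\lambda\to\infty$. In part (ii) it follows from $\delta\lesssim d^{p-\gamma}+d^{\gamma-p-1}\to0$.

Since $\sum_i\lambda_i\le\kappa^2$, the squared eigenvalues above level $p$ have sum of order $d^{-p-1}$. Thus

$$\mathcal N_2(\lambda)\asymp d^p+\lambda^{-2}d^{-p-1}\qquad\text{for }d^{-p-1}\lesssim\lambda\lesssim d^{-p}.\tag{22}$$

**(i)** The equivalence is Theorem 3.4(i). The first two terms of (9) come from (22). The squared bias in $\mathcal S_h^0$ is $\sum_i\psi(\lambda_i/\lambda)^2f_i^2$, and the levels above $p$ contribute order $d^{-(p+1)s}$.

If $\tau<\infty$, level $j\le p$ contributes order $d^{-2\tau(l-j)-js}$. This is largest at $j=p$ when $s\le2\tau$, and at $j=0$ otherwise. If $\tau=\infty$, the levels $j<l$ contribute less than any power of $d$, and a level $j=l$ contributes order $d^{-ps}$. This proves (9).

**(ii)** Use Theorem 3.4(ii), (22), and $\mathcal R_2=(1+o(1))\|f^*_{>p}\|^2+O(d^{2p-2\gamma})$.

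**(iii)** Put $\theta=n\lambda\in[0,1]$. For $t\ge c/n$, the filter $\varphi_\lambda(t)$ coincides with the filter at parameter $1/n$ whose profile is

$$\bar h(u)=\frac{1}{1-(1-\theta)u}\;h\Big(\frac{\theta u}{1-(1-\theta)u}\Big),\qquad0\le u\le\frac1{1+c}.$$

At $\theta=0$ this filter is $1/t$, which gives the interpolant. The function $\ln\bar h$ is bounded in $C^3$ uniformly in $\theta$, and we extend it to $[0,1]$ with the same property. Then $\bar h$ satisfies Definition 2.3(a), which is all that the proof of (ii) uses. On the event $\mathbb K\succeq cI$ we have $\mathcal E_h(\lambda)=\mathcal E_{\bar h}(1/n)$, and the claim follows. ∎

### B.6 Proof of Theorem 4.3

**Lower bound.** We use Assouad's argument. For $j\in\{p,p+1\}$, let $a_j^2=\varepsilon\min\{n^{-1},d^{-j(s+1)}\}$. Give the coefficients of level $j$ independent uniform values $\pm a_j$, and set all other coefficients to zero. For a small constant $\varepsilon$, every such function lies in the source ball.

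The laws of the sample before and after one sign is flipped have Kullback–Leibler divergence $2na_j^2/\sigma^2$. This is at most $1/2$ when $\varepsilon\le\sigma^2/4$. By Pinsker's inequality, each sign is then misidentified with probability at least $1/4$. The Bayes risk is therefore at least a constant times

$$d^pa_p^2+d^{p+1}a_{p+1}^2\asymp d^{p-\gamma}+d^{-(p+1)s}.$$

**Upper bound.** Regularity forces $\tau\ge1$, so $\tau'=\max\{s,1\}\le\tau$. Choose $\lambda\asymp d^{-l}$ with

$$l=p+\frac{\min\{\gamma-p-ps,\ s\}}{2\tau'}.$$

Then $p\le l\le p+1/2$ and $l<\gamma$. By (22) and $|\psi(z)|\lesssim(1+z)^{-\tau'}$, uniformly over the ball,

$$\mathcal S_h^0\lesssim d^{p-\gamma}+d^{-2\tau'(l-p)-ps}+d^{-(p+1)s}\asymp d^{p-\gamma}+d^{-(p+1)s}.$$

Theorem 4.2(i) holds along every sequence of targets in the ball. The same bound therefore holds for the supremum of $\mathbb E\mathcal E_h$.

**Saturation.** Here the minimax rate is $d^{p-\gamma}=d^{-(p+1)s}$. Choose $\varepsilon\in(0,1/2)$ with $\tau(1+2\varepsilon)<s$, and put $\lambda_*=d^{-p-1/2-\varepsilon}$. Since $s>1$, we have $n\lambda_*\to\infty$.

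If $\lambda\le\lambda_*$, then $\varphi_\lambda(t)\gtrsim1/(t+\lambda_*)$. By the formula for $\operatorname{Var}_h$ in B.1.2, the variance is at least a constant times that of KRR at $\lambda_*$. By Theorem 3.3 with $f^*=0$ and (22), its expectation is $\gtrsim d^{p-\gamma+2\varepsilon}$.

If $\lambda>\lambda_*$, take $f^*=R\lambda_i^{s/2}e_i$ with $e_i$ in level $p$. Theorem 4.2(i) gives $\mathbb E\mathcal E_h\gtrsim d^{-\tau(1+2\varepsilon)-ps}$.

Both lower bounds exceed the minimax rate by a power of $d$. ∎

## Appendix C Auxiliary Results

**Lemma C.1.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. and square-integrable in a Hilbert space, and let $|r-n|\le1$. Then*

$$\mathbb E\Big\|\frac1n\sum_{i\le r}Y_i-\mathbb EY\Big\|^2\le\frac3n\,\mathbb E\|Y\|^2 .$$

*Proof.* The left side equals $n^{-2}\big(r\,\mathbb E\|Y-\mathbb EY\|^2+(r-n)^2\|\mathbb EY\|^2\big)$. ∎

**Lemma C.2 (Duhamel's formula).** *Let $P$ and $P'$ be bounded self-adjoint operators on two Hilbert spaces, and let $Z$ be a bounded operator from the second space to the first. Then*

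$$e^{\mathrm i\omega P}Z-Ze^{\mathrm i\omega P'}=\mathrm i\omega\int_0^1e^{\mathrm i(1-\theta)\omega P}(PZ-ZP')e^{\mathrm i\theta\omega P'}\,d\theta .$$

*Proof.* Differentiate $e^{\mathrm i(1-\theta)\omega P}Ze^{\mathrm i\theta\omega P'}$ in $\theta$. ∎

**Lemma C.3.** *Every profile with $\|h\|\le1$ has a uniformly convergent expansion $h(u)=\sum_{\nu\in\mathbb Z}c_\nu e^{\mathrm i\pi\nu u}$ with $\sum_\nu(1+|\nu|)^6|c_\nu|^2\le C$. If random elements $\Lambda_\nu$ of a Hilbert space satisfy $\mathbb E\|\Lambda_\nu\|^2\le(1+|\nu|)^4a$, then*

$$\mathbb E\sup_{\|h\|\le1}\Big\|\sum_\nu c_\nu\Lambda_\nu\Big\|^2\le Ca .$$

*Proof.* Extend $h$ to a $2$-periodic $C^3$ function by Hermite interpolation on $[1,2]$. The extension has $C^3$ norm at most $C$, so Parseval's identity bounds the coefficients as stated. By Cauchy–Schwarz, the supremum is at most $C\sum_\nu(1+|\nu|)^{-6}\|\Lambda_\nu\|^2$. Taking expectations completes the proof. ∎
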